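# The sharp order of Lipschitz continuity in measure of approximate solution mappings for parametric generalized weak vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider parametric generalized weak vector equilibrium problems on a convex body in $\mathbb R^n$, $n\ge2$, which satisfy the semicontinuity hypotheses of Wang, Li and Zeng at every positive tolerance. We determine the order of the largest rate at which the $t$-approximate solution set can gain or lose volume under perturbation. If the scalar gap functions are bounded above by $1$, this rate is at most $K_nt^{-n}$ times the volume of the body. Our main result is that the exponent $n$ cannot be lowered. By contrast, the order is at most $1/t$ for each scalarized problem, and also for the vector problem in the Hausdorff distance. For each small $t$, the example is set-valued, bounded and $1$-Lipschitz, and has the Pareto order with $O(t^{1-n})$ objectives. It attains the order $t^{-n}$ for all sufficiently small changes of the tolerance.

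*Keywords:* Generalized weak vector equilibrium problems, approximate solution mappings, Lipschitz continuity in measure, scalarization, biconvex functions.

*2020 MSC:* 49K40, 90C31, 52A38.

## 1. Introduction

Vector equilibrium problems include vector optimization problems and vector variational inequalities as special cases. In practice they are solved up to a tolerance $t>0$ and with inexact data. One therefore wants to know how the approximate solution set $S(\mu,t)$ depends on $t$ and on a parameter $\mu$.

Scalarization is the usual tool for this question. Li and Li [9] used it to obtain continuity results for approximate solution mappings. Wang, Li and Zeng [13] treated set-valued data. They observed that each scalar approximate solution mapping $S_f(\mu,\cdot)$ has a convex graph, and deduced the lower semicontinuity of $S_f$. They then transferred this property to $S$ through the formula $S=\bigcup_fS_f$.

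Quantitative results are also available. Li, Li and Chen [10] and Anh, Khanh and Tam [1] proved Lipschitz and Hölder estimates for scalar problems. Sadeqi and Salehi Paydar [12], Anh, Nguyen and Tam [2] and Han [7] obtained estimates of this kind for vector problems. These results are stated in the Hausdorff distance, for which taking a union costs nothing. When the scalar problems are solvable, the Lipschitz constant has order $1/t$ in every dimension and for every cone.

A Hausdorff estimate says that an approximate solution stays near the perturbed solution set. It does not say how many approximate solutions cease to be solutions. This is measured by the volume of the symmetric difference, which is proportional to the probability that a uniformly sampled decision is accepted by one problem and rejected by the other. For each $S_f$, the convex graph in [13] again gives the order $1/t$. For the union $S$, we know of no earlier determination of the order.

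The purpose of this paper is to find that order under the hypotheses of [13]. We prove the upper bound $t^{-n}$, and we construct problems that attain it. More generally, with at most $m$ objectives, where $m\ge4^{n-1}$, we obtain a lower bound of order $\min\{m,t^{1-n}\}/t$ for small $t$. So the semicontinuity in [13] can be improved to Lipschitz continuity in measure, but passing from $S_f$ to $S$ costs a factor of order $t^{1-n}$ in the worst case. Our examples are set-valued, and those attaining $t^{-n}$ have a number of objectives that grows as $t\to0$.

Section 2 fixes the setting. Section 3 contains the upper bounds. Section 4 contains the construction and the main result.

## 2. Preliminaries and notations

Let $n\ge2$, and let $E\subset\mathbb R^n$ be compact and convex with nonempty interior. We write $\operatorname{vol}$ for Lebesgue measure, $\triangle$ for the symmetric difference, $d_H$ for the Hausdorff distance, and $s_+=\max\{s,0\}$. The symbols $K_n$ and $k_n$ denote positive constants that depend only on $n$ and may change from line to line.

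Let $Y$ be a real normed space, $C\subset Y$ a pointed closed convex cone, and $c_0\in\operatorname{int}C$. Put
$$B^*=\{f\in Y^*: f\ge0\text{ on }C,\ f(c_0)=1\}.$$
A problem has *$m$ objectives* if $Y=\mathbb R^m$ with the maximum norm, $C=\mathbb R^m_+$ and $c_0=(1,\dots,1)$. Then $B^*$ is the standard simplex $P_m$, on which we use the $\ell^1$ norm.

Let $\Lambda$ be a subset of a normed space, and let $F:E\times E\times\Lambda\to2^Y\setminus\{\emptyset\}$. For $t\ge0$ and $f\in B^*$, put
$$S(\mu,t)=\{x\in E:[F(x,y,\mu)+tc_0]\cap(-\operatorname{int}C)=\emptyset,\ \forall y\in E\},$$
$$S_f(\mu,t)=\{x\in E:f(\zeta)+t\ge0,\ \forall\zeta\in F(x,y,\mu),\ \forall y\in E\}.$$

**Definition 2.1** (see [13]). A mapping $T:E\to2^Y\setminus\{\emptyset\}$ is called

(i) *$C$-concave* if, for all $x_1,x_2\in E$ and $\lambda\in(0,1)$,
$$T(\lambda x_1+(1-\lambda)x_2)\subseteq\lambda T(x_1)+(1-\lambda)T(x_2)+C;$$

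(ii) *$C$-subconvexlike* if there is $\theta\in\operatorname{int}C$ such that, for all $x_1,x_2\in E$, $\lambda\in(0,1)$ and $\varepsilon>0$,
$$\varepsilon\theta+\lambda T(x_1)+(1-\lambda)T(x_2)\subseteq T(E)+C.$$

**Definition 2.2.** The problem is *admissible* at $\mu_0\in\Lambda$ if the following conditions hold:

(A1) $F(\cdot,y,\mu_0)$ is $C$-concave for every $y\in E$;

(A2) $F(x,\cdot,\mu_0)$ is $C$-subconvexlike for every $x\in E$;

(A3) $F$ is uniformly continuous on $E\times E\times\Lambda$ with respect to $d_H$;

(A4) $S_f(\mu_0,t)\ne\emptyset$ for all $f\in B^*$ and $t>0$.

These are the hypotheses of [13, Theorem 3.8] at every $t_0>0$, with $\Lambda$ as the neighborhood of $\mu_0$. They also imply the hypotheses of [13, Theorem 4.1].

We abbreviate $S(t)=S(\mu_0,t)$ and $S_f(t)=S_f(\mu_0,t)$. The *gap function* is
$$G(x,f)=\sup\{-f(\zeta):\zeta\in F(x,y,\mu_0),\ y\in E\},$$
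so that $S_f(t)=\{x\in E:G(x,f)\le t\}$. A function of two groups of variables is *biconvex* if it is convex in each group when the other is fixed (see [3]).

**Lemma 2.3** ([13, Lemma 3.6]). *Under* (A2), *$S(t)=\bigcup_{f\in B^*}S_f(t)$ for every $t>0$.*

**Lemma 2.4.** *Let the problem be admissible at $\mu_0$. Then $G$ is finite and bounded above, and every set $S(\mu,t)$ is compact. For each $f\in B^*$, the function $G(\cdot,f)$ is convex and continuous, and there is $x_f\in E$ with $G(x_f,f)\le0$.*

*Proof.* Since $c_0\in\operatorname{int}C$, the set $B^*$ is norm bounded. By (A3), for every $\varepsilon>0$ there is $r>0$ such that $G(x,f)\le G(x',f)+\varepsilon$ whenever $\|x-x'\|<r$ and $f\in B^*$. By (A4), $\inf_EG(\cdot,f)\le0$. Subdividing segments of $E$ shows that $G$ is finite and bounded above. Continuity in $x$ follows, and compactness gives $x_f$. Convexity follows from (A1). Finally, $E\setminus S(\mu,t)$ is open in $E$, by (A3) and because $-\operatorname{int}C$ is open. □

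The next lemma is the standard homothety argument; compare [11] and [10].

**Lemma 2.5.** *Let the problem be admissible at $\mu_0$, and let $0<t<t'$ and $f\in B^*$. Then*
$$d_H(S(t),S(t'))\le\operatorname{diam}(E)\,\frac{t'-t}{t'},\qquad \operatorname{vol}(S_f(t')\setminus S_f(t))\le n\operatorname{vol}(E)\,\frac{t'-t}{t'}.$$

*Proof.* By convexity, the homothety with center $x_f$ and ratio $t/t'$ maps $S_f(t')$ into $S_f(t)$. The first inequality now follows from Lemma 2.3, and the second from $1-(t/t')^n\le n(1-t/t')$. □

## 3. Lipschitz continuity in measure

In this section, we first vary the tolerance and then the parameter. The proof sorts points by the direction of an interior cone. This device goes back to Gagliardo [6]; see also [4] for perimeter bounds under an interior cone condition.

**Lemma 3.1.** *Let the problem be admissible at $\mu_0$, and let $\beta>0$ satisfy $G\le\beta$. Then, for all $t,\delta>0$,*
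$$\operatorname{vol}(S(t+\delta)\setminus S(t))\le K_n\operatorname{vol}(E)\,\beta^{n-1}t^{-n}\delta .$$

*Proof.* Put $Z=S(t+\delta)\setminus S(t)$, $\eta=2\delta/t$ and $\tau=t/(2\beta)$. If $t\ge\beta$, then $Z=\emptyset$. So let $t<\beta$. We may also assume $\eta<1/2$, since otherwise $\operatorname{vol}(Z)\le2\eta\operatorname{vol}(E)$.

The statement is affinely invariant. By John's theorem [8], we may assume that $E$ contains the Euclidean unit ball and lies in the concentric ball of radius $n$. By convexity,
$$x_f+\tau(E-x_f)\subseteq S_f(t/2).$$
Hence $S_f(t/2)$ contains a closed ball of radius $\tau$. Denote its center by $p_f$.

For each integer $k\ge0$ with $R_k:=2^k\tau<2n$, choose a $2^{-k-1}$-net $\Omega_k$ of the unit sphere with at most $K_n2^{k(n-1)}$ points. For $v\in\Omega_k$, define the Borel set
$$Z_{k,v}=\{x\in Z:x+\lambda v\in S(t),\ \forall\lambda\in[2\eta R_k,R_k]\}.$$

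We show that these sets cover $Z$. Let $x\in Z$. By Lemma 2.3, there is $f$ with $G(x,f)\le t+\delta$. Since $x\notin S(t)$, the number $\rho=\|p_f-x\|$ lies in $(\tau,2n]$. Choose $k$ with $R_k<\rho\le2R_k$, and choose $v\in\Omega_k$ within $2^{-k-1}$ of $(p_f-x)/\rho$. Then $\|x+\rho v-p_f\|\le\tau$, so $x+\rho v\in S_f(t/2)$. For $\eta\le\theta\le1$,
$$G(x+\theta\rho v,f)\le(1-\theta)(t+\delta)+\theta t/2\le t.$$
Since $[2\eta R_k,R_k]\subseteq[\eta\rho,\rho]$, we get $x\in Z_{k,v}$.

Now fix a line parallel to $v$. No two points of $Z_{k,v}$ on this line have their distance in $[2\eta R_k,R_k]$, because $Z\cap S(t)=\emptyset$. So each interval of length $R_k$ on the line meets $Z_{k,v}$ in a set of length at most $2\eta R_k$. The intersection of the line with $E$ is covered by at most $4n/R_k$ such intervals. By Fubini's theorem, $\operatorname{vol}(Z_{k,v})\le K_n\eta$. Since $n\ge2$,
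$$\operatorname{vol}(Z)\le K_n\eta\sum_{2^k<2n/\tau}2^{k(n-1)}\le K_n\eta\,\tau^{1-n},$$
and the proof is complete. □

We call $\mu$ *$\varepsilon$-close* to $\mu_0$ if, for all $x,y\in E$,
$$F(x,y,\mu)\subseteq F(x,y,\mu_0)-\varepsilon c_0+C,\qquad F(x,y,\mu_0)\subseteq F(x,y,\mu)-\varepsilon c_0+C.$$
If $F$ is Lipschitz in $\mu$ uniformly in $(x,y)$, this holds with $\varepsilon$ a constant multiple of $\|\mu-\mu_0\|$.

**Theorem 3.2.** *Let $t_0>0$ and $\beta>0$. Suppose that*

(i) *the problem is admissible at $\mu_0$ and $G\le\beta$;*

(ii) *$\mu$ is $\varepsilon$-close to $\mu_0$, where $\varepsilon\ge0$ and $\delta:=\varepsilon+|t-t_0|\le t_0/2$.*

*Then*
$$\operatorname{vol}(S(\mu,t)\,\triangle\,S(\mu_0,t_0))\le K_n\operatorname{vol}(E)\,\beta^{n-1}t_0^{-n}\delta .$$

*Proof.* Since $C+\operatorname{int}C\subseteq\operatorname{int}C$, condition (ii) gives
$$S(t_0-\delta)\subseteq S(\mu,t)\subseteq S(t_0+\delta).$$
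The same inclusions hold with $S(\mu_0,t_0)$ in the middle. Apply Lemma 3.1 at the tolerance $t_0-\delta\ge t_0/2$ with increment $2\delta$. □

With fewer than $n$ objectives, the exponent is smaller.

**Proposition 3.3.** *Let the problem be admissible at $\mu_0$ and have $m$ objectives, and let $F(x,y,\mu_0)\subseteq[-1,1]^m$ for all $x,y$. Then, for $0<t\le1$ and $\delta>0$,*
$$\operatorname{vol}(S(t+\delta)\setminus S(t))\le K_m\,n\operatorname{vol}(E)\,t^{-m}\delta ,$$
*where $K_m$ depends only on $m$.*

*Proof.* The function $G$ is $1$-Lipschitz in $f$. Cover $P_m$ by at most $K_mt^{1-m}$ nonempty compact subsets $A$ of diameter at most $t/2$. Put $S_A(t')=\bigcup_{f\in A}S_f(t')$, which is compact. Fix $f_0\in A$. Then $G(x_{f_0},f)\le t/2$ for all $f\in A$. So the homothety with center $x_{f_0}$ and ratio $t/(t+2\delta)$ maps $S_A(t+\delta)$ into $S_A(t)$. Therefore
$$\operatorname{vol}(S_A(t+\delta)\setminus S_A(t))\le2n\operatorname{vol}(E)\,\delta/t.$$
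Summing over $A$ completes the proof. □

The following example shows that the order $1/t$ is attained with one objective.

**Example 3.4.** Let $E=[-2,2]^n$, $Y=\mathbb R$, $0<t_0\le1/2$ and $F(x,y,\mu)=\{t_0(y_1-x_1)/2\}$. Then $S(t)=\{x\in E:x_1\le-2+2t/t_0\}$. The derivative of $\operatorname{vol}S(t)$ at $t_0$ is $\operatorname{vol}(E)/(2t_0)$.

## 4. Optimality of the Lipschitz constant

In this section, we show that the order in Theorem 3.2 is attained. From now on $E=[-2,2]^n$ and $d=n-1$. We write $x=(s,z)\in\mathbb R\times\mathbb R^d$ and call $s$ the height.

The idea is as follows. Segments starting at height $-1$ pass through small holes in the hyperplane $s=0$ and spread out into funnels. At one scale, the tops of the funnels cover a fixed proportion of a horizontal unit cube. They rise with speed $1/t$ as the tolerance grows. The holes need only a proportion of order $t^{d}$ of the hyperplane. There is therefore room underneath for further layers of funnels at much smaller scales, about $t^{-d}$ layers in all. The picture resembles familiar examples for Nikodym maximal functions; see [5] for a related problem about segments that avoid each other's marked points.

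The difficulty is to realize this picture by an admissible problem. A gap function is always convex in $f$, and every mixture of weights must have an exact solution. Both requirements tend to fill the space between the funnels. We first reduce the task to the construction of a biconvex function. We then build one layer, and finally we join the layers without increasing the order of the Lipschitz constant.

**Lemma 4.1.** *Let $G:E\times P_m\to[-\frac13,\frac13]$ be biconvex and $\frac13$-Lipschitz in each variable. Then there is an $\mathbb R^m_+$-concave mapping $F_0$ on $E$, with nonempty compact convex values in $[-1,1]^m$, which is $1$-Lipschitz for $d_H$ and satisfies*
$$\max_{\zeta\in F_0(x)}(-f\cdot\zeta)=G(x,f),\qquad\forall x\in E,\ f\in P_m.\tag{4.1}$$

*Proof.* Put
$$F_0(x)=\{\zeta\in[-1,1]^m:f\cdot\zeta\ge-G(x,f),\ \forall f\in P_m\}.$$
By infimal convolution with $\frac13\|\cdot\|_1$, the function $G(x,\cdot)$ extends to a convex $\frac13$-Lipschitz function on $\mathbb R^m$. So at each $f\in P_m$ it has a touching affine minorant whose values at the vertices of $P_m$ lie in $[-1,1]$. On $P_m$ this minorant has the form $f'\mapsto-f'\cdot\zeta$ with $\zeta\in F_0(x)$. This proves (4.1).

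By separation, every nonempty compact convex set $A\subset\mathbb R^m$ satisfies
$$A+\mathbb R^m_+=\Big\{\zeta:f\cdot\zeta\ge\min_{\zeta'\in A}f\cdot\zeta',\ \forall f\in P_m\Big\}.\tag{4.2}$$
Apply (4.2) to $A=\lambda F_0(x_1)+(1-\lambda)F_0(x_2)$. Together with (4.1) and the convexity of $G(\cdot,f)$, this shows that $F_0$ is $\mathbb R^m_+$-concave.

Finally, let $\zeta\in F_0(x)$ and $\varepsilon=\|x-x'\|$. By (4.1) and (4.2), there is $\zeta'\in F_0(x')$ with $\zeta'\le\zeta+\varepsilon c_0$ coordinatewise. Let $\zeta''$ be the coordinatewise minimum of $\zeta+\varepsilon c_0$ and $c_0$. Then $\zeta'\le\zeta''\le c_0$, so $\zeta''\in F_0(x')$. Also $\|\zeta''-\zeta\|_\infty\le\varepsilon$, and the proof is complete. □

Let $Q=[-1,1]^d\times[-1,1]^d$. A point $q=(a,b)\in Q$ represents the line $z=as+b$. For $h>0$, let $D_h(z)$ be the distance from $z$ to the lattice $12h\mathbb Z^d$ in the maximum norm.

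**Lemma 4.2.** *For every $0<h\le1$ there is a biconvex function $U_h:E\times Q\to[0,\infty)$ with the following properties:*

(i) *$U_h$ is $200$-Lipschitz in $z$ for the maximum norm. Its supremum and its Lipschitz constant in $(x,q)$ for the maximum norm are bounded by an absolute constant;*

(ii) *$U_h(x,q)=0$ if $z=as+b$ and $s\le-h$;*

(iii) *$U_h(x,q)=0$ if $z=as+b$, $s\le2h$ and $b\in12h\mathbb Z^d$;*

(iv) *$U_h(x,q)\ge D_h(z)-s$ for all $q\in Q$ whenever $s\ge0$.*

*Proof.* We first take real variables $s,z,b$ and $a\in[-1,1]$. Put $r=z-as-b$, $D(b)=\operatorname{dist}(b,12\mathbb Z)$ and
$$\psi(a,b)=\max\{D(b),\ 12+16a^2-(6-D(b))^2\}.$$
Then $D(b)\le\psi(a,b)\le28$, and $\psi(a,b)=0$ for $b\in12\mathbb Z$.

We claim that $\psi+3r^2$ is convex in $(a,b)$ when $|s|\le3$. The second entry of $\psi$ equals
$$\max_{c\in6+12\mathbb Z}\big(12+16a^2-(b-c)^2\big).$$
After adding $3r^2$, each function in this maximum has quadratic part
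$$(16+3s^2)a^2+6sab+2b^2 .$$
This form is positive definite, since its determinant is $32-3s^2>0$. The first entry $D$ is convex near every $b\notin6+12\mathbb Z$. Near the points of $6+12\mathbb Z$ it is smaller than the second entry. Hence $\psi+3r^2$ is locally convex, and the claim follows.

Define
$$u_0=|r|+12\min\{r^2,4\}+\min\{(s+1)_+,4\}\,\psi(a,b),$$
$$u(s,z,a,b)=\max\{u_0,\ 200(|r|-1),\ 200(s-2)\}.$$
The last two entries are biconvex in $(s,z)$ and $(a,b)$. Since $u_0\le|r|+160$, their maximum is strictly larger than $u_0$ wherever $|r|\ge2$ or $s\ge3$. On the remaining open region,
$$u_0=|r|+12r^2+(s+1)_+\psi .$$
This expression is convex in $(s,z)$, and it is convex in $(a,b)$ if $s\le-1$. For $-1<s<3$ it equals
$$|r|+(9-3s)r^2+(s+1)(\psi+3r^2),$$
which is convex in $(a,b)$ by the claim. Thus $u$ is locally convex in each group of variables, and so it is biconvex.

Clearly $u\ge0$. If $r=0$, then $u=0$ when $s\le-1$, and also when $s\le2$ and $b\in12\mathbb Z$. For $s\ge0$,
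$$u\ge|r|+D(b)\ge D(z)-s.$$

Now return to vectors $z,a,b$ and set
$$U_h(x,q)=h\max_{1\le k\le d}u(s/h,\,z_k/h,\,a_k,\,b_k/h).$$
Biconvexity and (ii)–(iv) follow from the properties of $u$.

To check (i), regard the formula for $u$ as a function of independent variables $(r,s,a,b)$. It is $200$-Lipschitz in each of them. In $U_h$ these variables take the values $(z_k-a_ks-b_k)/h$, $s/h$, $a_k$ and $b_k/h$, and the result is multiplied by $h$. Since $|s|\le2$ and $h\le1$, the Lipschitz bounds follow. The bound on the supremum then follows from (ii) at the point $(-1,b-a)\in E$. □

The next function joins the layers. It lowers every mixture of layers substantially at height $-1$, but only slightly at positive heights. Its Lipschitz constants do not depend on the number of layers.

**Lemma 4.3.** *Let $1\ge\sigma_1>\dots>\sigma_J>\sigma_{J+1}=0$. For $s\in[-2,2]$ and $w\in P_J$, put*
$$\Phi(s,w)=s-\sum_{i=1}^Jw_i\sigma_i+\int_s^\infty M(v,w)\,dv,\qquad M(v,w)=\max\{w_i:i\le J,\ \sigma_i>v\},$$
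*where the maximum of the empty set is $0$. Then*

(i) *$\Phi$ is biconvex, $1$-Lipschitz in $s$ and $4$-Lipschitz in $w$;*

(ii) *$\Phi(s,e_j)=(s-\sigma_j)_+$ at each vertex $e_j$ of $P_J$;*

(iii) *$\Phi(-1,w)\le\max_iw_i-1$;*

(iv) *$\Phi(s,w)\ge-\sum_{i<j}w_i\sigma_{i+1}$ if $\sigma_{j+1}\le s\le\sigma_j$.*

*Proof.* The function $M$ is convex and $1$-Lipschitz in $w$. It is nonincreasing in $v$, takes values in $[0,1]$, and vanishes for $v\ge1$. Since $\partial_s\Phi=1-M(s,w)$ almost everywhere, (i) follows. Also
$$\Phi(s,e_j)=s-\sigma_j+(\sigma_j-s)_+,$$
which is (ii).

For (iii), note that $M(v,w)=\max_iw_i$ for $v<0$, and that
$$\int_0^\infty M(v,w)\,dv\le\int_0^\infty\sum_{i:\,\sigma_i>v}w_i\,dv=\sum_iw_i\sigma_i .$$

For (iv), use $M(v,w)\ge w_i$ for $v<\sigma_i$ to obtain
$$\int_s^\infty M(v,w)\,dv\ge w_j(\sigma_j-s)+\sum_{i<j}w_i(\sigma_i-\sigma_{i+1}).$$
Therefore
$$\Phi(s,w)\ge\sum_{i>j}w_i(s-\sigma_i)+\sum_{i<j}w_i(s-\sigma_{i+1}).$$
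The first sum is nonnegative and $s\ge0$, so (iv) holds. □

We now prove the main result.

**Theorem 4.4.** *There is an absolute constant $\gamma>0$ with the following property. Let $n\ge2$ and $N\ge1$ be integers, and let $0<t_0\le\gamma/N$. Then there is a problem on $E=[-2,2]^n$ with $m=(4N)^{n-1}$ objectives, of the form*
$$F(x,y,\mu)=F_0(x)+\mu c_0,\qquad\mu\in\Lambda=[-1,1],$$
*such that*

(i) *$F_0$ is $1$-Lipschitz and has compact convex values in $[-1,1]^m$;*

(ii) *the problem is admissible at $\mu_0=0$, and $G\le1$;*

(iii) *for all $t,t'$ within distance $\delta_0=\frac12t_0(12000N)^{-N^{n-1}}$ of $t_0$,*
$$\operatorname{vol}(S(t)\,\triangle\,S(t'))\ge\frac12\Big(\frac N6\Big)^{n-1}\frac{|t-t'|}{t_0};$$

(iv) *for $|\mu|\le\delta_0$,*
$$\operatorname{vol}(S(\mu,t_0)\,\triangle\,S(0,t_0))\ge\frac12\Big(\frac N6\Big)^{n-1}\frac{|\mu|}{t_0}.$$

*Proof.* Put $J=N^d$ and $h_j=(12000N)^{-j}$ for $1\le j\le J$. Let $\Phi$ be given by Lemma 4.3 with $\sigma_j=2h_j$.

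*Step 1. The gap function.* Index the $m=4^dJ$ objectives by pairs $(j,v)$, where $1\le j\le J$ and $v$ is a vertex of $Q$. For $f\in P_m$, put
$$w_j=\sum_vf_{j,v},\qquad p_j=\sum_vf_{j,v}\,v,\qquad q_j=(a_j,b_j)=p_j/w_j\in Q,$$
with $q_j=0$ if $w_j=0$. For $0<\tau\le1/(6N)$, define
$$\Gamma(x,f)=\sum_{j=1}^Jw_j\Big[U_{h_j}(x,q_j)+\tau\big(1+s-\tfrac32h_j\big)\Big]+800\,\Phi(s,w).\tag{4.3}$$

This function is convex in $x$. The perspective $(w_j,p_j)\mapsto w_jU_{h_j}(x,p_j/w_j)$ is convex on the cone over $Q$, and $(w_j,p_j)$ is linear in $f$. Hence $\Gamma$ is also convex in $f$.

For two points $f,f'\in P_m$ we have
$$w_j'\|q_j-q_j'\|_\infty\le\|p_j-p_j'\|_\infty+|w_j-w_j'|,$$
$$\sum_j\big(\|p_j-p_j'\|_\infty+|w_j-w_j'|\big)\le2\|f-f'\|_1 .$$
Combine these inequalities with Lemma 4.2(i), Lemma 4.3(i) and $\sum_jw_j=1$. They give an absolute constant $L$ such that $|\Gamma|\le L/3$ and $\Gamma$ is $L/3$-Lipschitz in each of $x$ and $f$.

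Set $\gamma=1/(6L)$, $\tau=Lt_0$ and $G=\Gamma/L$. Then $\tau\le1/(6N)$, as required. Lemma 4.1 gives a mapping $F_0$ satisfying (i), and $G$ is the gap function of the resulting problem.

*Step 2. Admissibility.* Conditions (A1) and (A3) follow from Lemma 4.1. Condition (A2) holds because $F$ has convex values and does not depend on $y$.

To prove (A4), fix $f\in P_m$ and choose $k$ with $w_k=\max_jw_j$. Let $x=(-1,b_k-a_k)\in E$. By Lemma 4.2(ii), $U_{h_j}(\cdot,q_j)$ vanishes at $(-1,b_j-a_j)$. This point is within distance $4$ of $x$ in the maximum norm. So $U_{h_j}(x,q_j)\le800$ for all $j$, and $U_{h_k}(x,q_k)=0$. By Lemma 4.3(iii),
$$\Gamma(x,f)\le800(1-w_k)+800(w_k-1)=0.$$
Thus (ii) holds.

*Step 3. The moving faces.* For $1\le j\le J$, let
$$A_j=\Big\{z\in[0,1]^d:D_{h_j}(z)\le h_j,\ \ D_{h_i}(z)>\frac{h_i}{2N}\ \ \forall i<j\Big\},\qquad T_j=[h_j,2h_j]\times A_j .$$
The sets $T_j$ are pairwise disjoint. Each $1/(12h_i)$ is an integer. Hence, for $0<\theta\le1$, the set $\{z\in[0,1]^d:D_{h_i}(z)\le\theta h_i\}$ has $d$-dimensional volume $(\theta/6)^d$. It follows that
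$$\operatorname{vol}_d(A_j)\ge6^{-d}-J(12N)^{-d}=6^{-d}-12^{-d}\ge\tfrac12\,6^{-d}.\tag{4.4}$$

We claim that
$$\min_{f\in P_m}\Gamma(x,f)=\tau\big(1+s-\tfrac32h_j\big),\qquad\forall x\in T_j.\tag{4.5}$$

Let $x=(s,z)\in T_j$. Choose $b\in12h_j\mathbb Z^d\cap[0,1]^d$ with $\|z-b\|_\infty\le h_j$, and put $a=(z-b)/s$. Then $(a,b)\in Q$, so there is $f\in P_m$ with $w=e_j$ and $q_j=(a,b)$. By Lemma 4.2(iii) and Lemma 4.3(ii), $\Gamma(x,f)$ equals the right side of (4.5).

Now let $f\in P_m$ be arbitrary. For $i\ge j$, the $i$-th bracket in (4.3) is at least the right side of (4.5). By Lemma 4.3(iv),
$$\Gamma(x,f)-\tau\big(1+s-\tfrac32h_j\big)\ge\sum_{i<j}w_i\Big[U_{h_i}(x,q_i)-\tfrac32\tau h_i-1600h_{i+1}\Big].\tag{4.6}$$
For $i<j$ we have $s\le2h_{i+1}$, so Lemma 4.2(iv) gives
$$U_{h_i}(x,q_i)\ge\frac{h_i}{2N}-2h_{i+1}.$$
Each bracket in (4.6) is therefore at least
$$\frac{h_i}N\Big(\frac12-\frac14-\frac{1602}{12000}\Big)>0.$$
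This proves (4.5).

*Step 4. The volume.* By Lemma 2.3 and (4.5), for every $t>0$,
$$S(t)\cap T_j=\Big\{(s,z)\in T_j:s\le\tfrac32h_j+\frac{t-t_0}{t_0}\Big\}.$$
If $|t-t_0|\le\delta_0=t_0h_J/2$, the bound on $s$ lies in $[h_j,2h_j]$ for every $j$. For two such tolerances $t$ and $t'$, (4.4) yields
$$\operatorname{vol}(S(t)\,\triangle\,S(t'))\ge\sum_{j=1}^J\operatorname{vol}_d(A_j)\frac{|t-t'|}{t_0}\ge\frac12\Big(\frac N6\Big)^d\frac{|t-t'|}{t_0}.$$
This is (iii). Since $S(\mu,t_0)=S(0,t_0+\mu)$, (iv) follows, and the proof is complete. □

For a problem on $E$, define its Lipschitz constant in measure at $t$ by
$$\ell(t)=\limsup_{t'\to t}\frac{\operatorname{vol}(S(t')\,\triangle\,S(t))}{|t'-t|}.$$

**Corollary 4.5.** *Let $n\ge2$, $E=[-2,2]^n$ and $0<t\le\gamma$.*

(i) *The supremum of $\ell(t)$ over all admissible problems with $G\le1$ lies between $k_nt^{-n}$ and $K_nt^{-n}$.*

(ii) *For every $m\ge4^{n-1}$, some such problem, with $1$-Lipschitz data at $\mu_0$ and at most $m$ objectives, satisfies*
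$$\ell(t)\ge k_n\,\frac{\min\{m,\,t^{1-n}\}}{t}.$$

*Proof.* For (ii), apply Theorem 4.4 with $t_0=t$ and
$$N=\big\lfloor\min\{\gamma/t,\ m^{1/(n-1)}/4\}\big\rfloor\ge1.$$
Taking $m$ large gives the lower bound in (i). Lemma 3.1 gives the upper bound. □

**Remark 4.6.** The problems in Theorem 4.4 satisfy all hypotheses of [13, Theorems 3.8 and 4.1] and both estimates of Lemma 2.5. The loss of the factor $t^{1-n}$ comes entirely from the union in Lemma 2.3. Hausdorff estimates of the kind in [2, 7, 12] do not detect it. Corollary 4.5(ii) also shows that in any bound $\ell(t)\le K(n,m)/t$ for admissible problems with $G\le1$ and at most $m$ objectives, $K(n,m)$ must grow at least linearly in $m$.

**Remark 4.7.** Theorem 4.4 determines the order of the Lipschitz constant, but not the whole modulus of continuity, since $\delta_0$ is very small. The example depends on $t_0$, and it uses $C$-concavity in the set-valued sense of [13]. We do not know the optimal order for single-valued $F$. Nor do we know whether $t^{-n}$ can be attained with a number of objectives depending only on $n$. By Proposition 3.3, at least $n$ objectives would be needed for uniformly bounded data.
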